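# A Sharp Density Threshold for $k$-Component Graph Learning via Spectral Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A widely used way to learn a graph with $k$ connected components is to maximize a Gaussian log-determinant objective over Laplacians with $k$ zero eigenvalues. We ask whether the global maximizer finds the true components when the model is correct and data are abundant. For large random or quasirandom components of equal size, the answer changes at a critical edge density, and it is the dense components that are lost. For unweighted graphs the critical density is exactly $1/(1+2e)\approx0.155$, for every $k\ge2$. We give a formula for every bounded weight distribution. The threshold does not move even if all the true degrees are supplied to the estimator. We also identify regimes in which the maximizer merges the components in pairs, in larger groups, or all at once. Finally, we show that one additional term in the objective restores consistency for every graph.

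## 1. Introduction

The number of zero eigenvalues of a graph Laplacian equals the number of components of the graph. Kumar, Ying, Cardoso and Palomar (2019, 2020) used this fact to learn clusters and edge weights together. Without regularization, their formulation is

$$
\underset{\Theta\in\mathcal C}{\text{maximize}}\quad F(\Theta):=\log\operatorname{gdet}(\Theta)-\operatorname{tr}(\Theta S).\tag{1}
$$

Here $S$ is the $p\times p$ sample covariance matrix, gdet is the product of the nonzero eigenvalues, and $\mathcal C$ is a set of Laplacians of rank $p-k$.

For $k=1$, problem (1) is ordinary maximum likelihood. For $k\ge2$, candidates with different components define Gaussian laws on different subspaces. The usual argument that the true parameter maximizes the expected log-likelihood then breaks down, and so can its conclusion.

For example, let $\Theta_\star$ be the Laplacian of two cliques on $N\ge2$ nodes each, with weights $1/N$. Take the exact covariance $S=\Theta_\star^\dagger=\Theta_\star$, so that $F(\Theta_\star)=-(2N-2)$. Now isolate one node and take the complete bipartite graph between the remaining nodes of the two cliques, with weights $1/(N-1)$. This graph has two components and shares no edge with the truth. Its trace term is again $2N-2$, but its generalized determinant is

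$$
(2-1/N)\,\big(N/(N-1)\big)^{N-1}>1 .
$$

It therefore beats the true graph.

In this paper we determine when such a failure occurs, for the random graph model on which the method was originally benchmarked and for deterministic quasirandom graphs.

### 1.1 Related work

The estimator for connected graphs is due to Egilmez et al. (2017). Pavez (2022) proved its high-dimensional consistency, and Ying et al. (2020, 2021) obtained error rates for sparse variants. These results concern $k=1$, where all candidates share one null space. Raj et al. (2026) reconstruct Laplacians with several components, but take the partition as given.

Rank-constrained Laplacians were used for clustering, with a different loss, by Nie et al. (2016). For (1), Kumar et al. (2020) developed the SGL algorithm and studied its convergence to KKT points of a relaxation. The closest work to ours is Cardoso et al. (2020). They pointed out that a rank constraint can produce isolated nodes, and added degree constraints to prevent this. We know of no earlier result that decides when a global maximizer of (1) has the correct components, with or without degree constraints.

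Our upper bounds start from the known duality for sign-constrained Gaussian likelihoods, in which one may increase off-diagonal entries of $S$ (Slawski and Hein, 2015; Lauritzen et al., 2019; Röttger et al., 2023). Completing a Laplacian by the projector onto its kernel follows Egilmez et al. (2017). Our notion of quasirandomness is a Laplacian version of that of Chung et al. (1989).

### 1.2 Summary of contributions

First, we find the exact recovery threshold for (1). Below it, the true partition beats every competitor. Above it, every maximizer misassigns a positive fraction of the nodes, and degree constraints do not help (Theorem 1).

Second, we describe the maximizer in several regimes above the threshold (Theorem 2). For unweighted components of density $\wp$, the results are as follows.

| Density | Components of the maximizer |
|---|---|
| $\wp<1/(1+2e)$ | the true components |
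| $1/(1+2e)<\wp\le1/3$, with $k$ even | true components merged in pairs |
| $\wp=(r-1)/(2r-1)$, with $r\ge2$ dividing $k$ | true components merged in groups of $r$ |
| $\wp\ge(k-1)/(2k-1)$ | all true components merged |

In the last three rows, components of negligible size bring the total back to $k$. For $k=2$ the table covers every noncritical density.

Third, we give a corrected objective that is consistent for all graphs (Theorem 3).

### 1.3 Outline and Notation

Section 2 gives the setting and the main results. Sections 3 and 4 bound the objective from above and below, and Section 5 combines the bounds. Section 6 presents the correction and Section 7 concludes. The longer proofs are in the Appendix.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $a_+=\max(a,0)$. The submatrix of $A$ on rows $U$ and columns $T$ is $A_{U,T}$, and $A_U=A_{U,U}$. The indicator vector of $U$ is $\mathbf 1_U$. Empty determinants equal 1. Unless stated otherwise, limits are taken as $N\to\infty$ with $k\ge2$ fixed.

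## 2. Problem Formulation

### 2.1 Graph models

The true Laplacian $\Theta_\star$ has components $V_1,\dots,V_k$ of size $N$, so $p=kN$. Let $\Pi=N^{-1}\sum_c\mathbf 1_{V_c}\mathbf 1_{V_c}^T$ be the projector onto its kernel. We consider two models.

**(W) Weighted random components.** Fix $\wp\in(0,1]$ and a bounded positive random variable $\omega$ of mean 1. Independently, each pair inside a component is an edge with probability $\wp$, and its weight is distributed as $\omega/(N\wp)$. This is the multi-component benchmark model of Kumar et al. (2020). Our statements hold for almost every sequence of such graphs.

**(U) Unweighted quasirandom components.** Take any sequence of simple graphs for which the ratio of the largest to the smallest nonzero Laplacian eigenvalue tends to 1. Assume that the edge density $\wp_N$ inside the components tends to $\wp\in[0,1]$. Each edge has weight $1/(N\wp)$ if $\wp>0$, and $1/(N\wp_N)$ if $\wp=0$. Set $\omega\equiv1$.

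The normalization makes the nonzero eigenvalues tend to 1. It costs no generality, since replacing $(\Theta,S)$ by $(a\Theta,S/a)$ shifts $F$ by a constant.

### 2.2 Constraints and data

**Definition 1.** A set $\mathcal C$ of $k$-component Laplacians is *admissible* if it contains every $k$-component Laplacian that has the same diagonal as $\Theta_\star$ and nonzero eigenvalues in $[1/3,3]$.

This covers the rank constraint alone. It also covers the spectral constraint $c_1\le\lambda_{k+1}\le\dots\le\lambda_p\le c_2$ with $c_1\le1/3$ and $c_2\ge3$. In either case one may also prescribe the true degrees.

Let $S$ be the second-moment matrix of $n$ independent samples from $\mathcal N(0,\Theta_\star^\dagger)$. We allow $n=\infty$, meaning $S=\Theta_\star^\dagger$. Let $\hat\Theta$ be any global maximizer of (1) over an admissible set. Let $\operatorname{err}(\Theta)$ be the least number of nodes that must be reassigned to turn the components of $\Theta$ into $V_1,\dots,V_k$.

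### 2.3 Main results

Put $\mu_j(\tau)=\mathbb E[\min(\omega,\tau)^j]$ and define the critical density by

$$
\frac1{\wp_\star}=\sup_{\tau>0}\frac{1+\log(2\mu_1(\tau))+\mu_1(\tau)^2}{\mu_2(\tau)}.\tag{2}
$$

The function $(1+\log2\mu)/\mu^2$ has maximum $2e$, at $\mu=1/(2\sqrt e)$. Since $\mu_2\ge\mu_1^2$, it follows that $\wp_\star\ge1/(1+2e)$. Equality holds whenever $\omega\ge1/(2\sqrt e)$ almost surely, and in particular in model (U).

**Theorem 1.** *Consider model (W) or (U), and let $n/p^2\to\infty$.*

*(a) If $\wp<\wp_\star$, then $\operatorname{err}(\hat\Theta)=o_P(p)$. If also $n/p^3\to\infty$, then $\operatorname{err}(\hat\Theta)=0$ with probability tending to 1, and $\|\hat\Theta-\Theta_\star\|_F=O_P(p/\sqrt n)$. If $n=\infty$, then $\hat\Theta=\Theta_\star$ for all large $N$.*

*(b) If $\wp>\wp_\star$, there is $\varepsilon>0$ such that $\operatorname{err}(\hat\Theta)\ge\varepsilon p$ with probability tending to 1.*

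For $\wp>0$, let $\xi$ equal $\omega/\wp$ with probability $\wp$ and 0 otherwise. Thus $\mathbb E\xi=1$. Define

$$
\rho=\operatorname{Var}\xi,\qquad m(t)=\mathbb E\min(\xi,t),\qquad s(t)=t-m(t),\qquad v(t)=\operatorname{Var}\min(\xi,t).
$$

The product $s(t)m(t)$ is continuous, grows from 0 to $\infty$, and is strictly increasing where it is positive. For $r\ge2$, let $t_r$ be the solution of $s(t)m(t)=1-1/r$. Write $m_r,s_r,v_r$ for the values at $t_r$, and set

$$
g_r=(r-1)(1-\log s_r)-\tfrac r2v_r.\tag{3}
$$

This will be the gain from merging $r$ components. We say that $\hat\Theta$ *merges in groups of $r$* if $k/r$ of its components each differ by $o_P(p)$ nodes from a union of $r$ true components.

**Theorem 2.** *In the setting of Theorem 1(b), suppose that one of the following holds:*

*(i) $r=2$, $k$ is even, and $s_2\ge1$;*

*(ii) $r\ge2$ divides $k$, and $s_r=1$;*

*(iii) $r=k$ and $s_k\le1$.*

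*Then $\hat\Theta$ merges in groups of $r$, and $F(\hat\Theta)-F(\Theta_\star)\to(k/r)g_r$ in probability.*

For unweighted graphs, $\rho=(1-\wp)/\wp$ and $m(t)=\min(\wp t,1)$. Hence $s_r=\max\{\sqrt{\rho(1-1/r)},\,1-1/r\}$, which gives the table in Section 1.2.

### 2.4 Preliminaries

For $t>0$, put $z=(t-\xi)_+$, so that $\mathbb Ez=s(t)$. Define

$$
J=\mathbb E[z\xi]+\tfrac12\operatorname{Var}z,\qquad\kappa=\tfrac12\rho-s+J.\tag{4}
$$

**Lemma 1.** *At $t=t_r$,*

$$
\mathbb E[z\xi]+\operatorname{Var}z=1-1/r,\qquad g_r=rJ-(r-1)\log s_r .
$$

*Moreover $\kappa\ge0$, and $\kappa>0$ if $s_r=1$. At $t=t_2$,*

$$
J\le\tfrac12,\qquad\kappa\ge(s_2-\tfrac12)^2,\qquad g_2\ge\tfrac32-s_2 .
$$

*Finally, $g_2<0$ if $\wp<\wp_\star$, and $g_2>0$ if $\wp>\wp_\star$.*

*Proof.* Since $z=t-\min(\xi,t)$ and $z\xi=z(t-z)$, we have $\operatorname{Var}z=v$ and $0\le\mathbb E[z\xi]=sm-v$. Thus $J=sm-v/2$, and the two identities follow.

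Next, $2\kappa=\operatorname{Var}(\xi+z)$ and $\operatorname{Cov}(z,\xi+z)=sm-s$. The Cauchy–Schwarz inequality gives $2\kappa v\ge(s-sm)^2$. At $t_2$ we have $v\le sm=1/2$. Together with $\log s\le s-1$, these facts give all the stated bounds.

The locally Lipschitz function $1+\log(2m(t))-v(t)$ has derivative $\mathbb P(\xi>t)(1/m-2s)$ almost everywhere. It is therefore maximal at $t_2$, where it equals $g_2$. Substituting $t=\tau/\wp$ yields

$$
g_2=\max_{\tau>0}\big[1+\log(2\mu_1)+\mu_1^2-\mu_2/\wp\big].
$$

The last claim now follows from (2). ∎

The samples satisfy $S\Pi=0$ and

$$
\mathbb E\|S-\Theta_\star^\dagger\|_F^2=\big(\|\Theta_\star^\dagger\|_F^2+(\operatorname{tr}\Theta_\star^\dagger)^2\big)/n=O(p^2/n).
$$

It thus suffices to prove the theorems along arbitrary deterministic sequences of inputs with $S\Pi=0$ and $\|S-\Theta_\star^\dagger\|_F=o(1)$. For exact recovery we may assume that this norm is $o(N^{-1/2})$. Put

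$$
M_\star=\Theta_\star+\Pi,\quad\Sigma=S+\Pi,\quad M=\Sigma^{-1},\quad\eta=\|M-M_\star\|_F,\quad F_0=\log\det M-(p-k).
$$

By Lemma 2(a) below, the three matrices are $I+o(1)$ in operator norm, and $\eta=(1+o(1))\|S-\Theta_\star^\dagger\|_F$.

For positive definite $A,A'$, let $D(A,A')=\operatorname{tr}(AA'^{-1}-I)-\log\det(AA'^{-1})\ge0$. Expanding $\lambda-1-\log\lambda$ at $\lambda=1$ gives

$$
D(A,A')=(\tfrac12+o(1))\|A-A'\|_F^2\qquad\text{if }\|A-I\|+\|A'-I\|=o(1).\tag{5}
$$

Suppose that $\|A-I\|=o(1)$, that $R$ is symmetric with bounded rank and norm, and that $I+R$ is uniformly positive definite. Then

$$
\log\det(A+R)=\log\det A+\log\det(I+R)+o(1),\tag{6}
$$

because $(I+R)^{-1}(A^{-1}-I)R$ has bounded rank and vanishing norm.

If $\Theta$ has the true components, direct substitution gives

$$
F(\Theta)=F_0-D(\Theta+\Pi,M).\tag{7}
$$

In particular, $F(\Theta_\star)=F_0-O(\eta^2)$.

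## 3. Upper Bounds Via Dual Certificates

In this section we bound $F(\Theta)$ using only the sizes of the intersections between its components and the true ones.

### 3.1 Certificates

**Definition 2.** A *certificate of type $(s,J)$* is a sequence of symmetric, entrywise nonnegative matrices $Z$ with zero diagonal, supported on the blocks $V_c\times V_c$, with the following properties. The matrix $\tilde Z=Z-s\Pi$ satisfies $\|\tilde Z\|=o(1)$ and $\|\tilde Z\|_F=O(1)$. Uniformly over $T\subseteq V_c$, with $x=|T|/N$,

$$
\tfrac12\|\tilde Z_T\|_F^2-\langle(M_\star)_T,\tilde Z_T\rangle=sx(1-x)+Jx^2+o(1).\tag{8}
$$

The zero matrix has type $(0,0)$. Write the true weights inside components as $\xi_{ij}/N$. When $\wp=0$, we set $\rho=9$ by convention.

**Lemma 2.** *(a) We have $\|M_\star-I\|=o(1)$. Uniformly over $T\subseteq V_c$, with $x=|T|/N$,*

$$
\|(M_\star)_{T,V_c\setminus T}\|_F^2\ge(\rho-o(1))\,x(1-x).
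$$

*(b) Let $\wp>0$ and let $f$ be continuous. Let $W_f$ have entries $f(\xi_{ij})/N$ for distinct $i,j$ in the same component, and 0 elsewhere. Then its row sums tend uniformly to $\mathbb Ef(\xi)$, and $\|W_f-\mathbb Ef(\xi)\Pi\|=o(1)$. If $f\ge0$, then $W_f$ is a certificate of type*

$$
\big(\mathbb Ef(\xi),\ \mathbb E[\xi f(\xi)]+\tfrac12\operatorname{Var}f(\xi)\big).
$$

*(c) If $\wp=0$, there is a certificate of type $(2,0)$.*

*Proof.* See Appendix 8.1. ∎

We call the certificate given by $f(\xi)=(t_r-\xi)_+$ the *$r$-th certificate*. Its type is $(s_r,J)$, with $J$ as in (4).

### 3.2 A bound for every partition

The *profile* of a node set $U$ is the vector $x\in[0,1]^k$ with $x_c=|U\cap V_c|/N$. For $x\ne0$, choose for each $c$ a certificate of type $(s^{(c)},J^{(c)})$, and define $\kappa^{(c)}$ as in (4). Put

$$
X=\sum_cx_c,\qquad\pi_c=\frac{x_c}X,\qquad a_c=1-x_c+s^{(c)}x_c,\qquad\delta=\sum_c\pi_c\prod_{c'\ne c}a_{c'},
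$$

$$
B(x)=-\log\delta+\sum_c\big[J^{(c)}x_c-\kappa^{(c)}x_c(1-x_c)\big].\tag{9}
$$

Set $B(0)=0$, and $B(x)=+\infty$ if $\delta=0$.

**Lemma 3.** *Suppose that the component profiles of a sequence of $k$-component Laplacians $\Theta$ converge to $x^1,\dots,x^k$. For any choices of certificates, possibly different for each $j$,*

$$
\limsup\,(F(\Theta)-F_0)\le\sum_jB(x^j).
$$

*Proof.* See Appendix 8.2. ∎

Suppose that all coordinates use the same certificate, with $s>0$, and let $q=\sum_c\pi_c^2$. The weighted AM–GM inequality gives $\delta\ge\prod_ca_c^{1-\pi_c}$ and $a_c\ge s^{x_c}$. Hence

$$
B(x)\le X\big[J-(1-q)\log s\big]-\kappa\sum_cx_c(1-x_c).\tag{10}
$$

The next lemma is what makes the threshold sharp. It shows that no way of splitting and recombining components becomes profitable before merging a pair does.

**Lemma 4.** *Let $\rho>0$ and $\Gamma\ge0$. Suppose that a certificate satisfies*

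$$
s>1,\qquad\kappa\ge(s-\tfrac12)^2,\qquad\Gamma\ge\max\{2J-\log s,\ \tfrac32-s\}.
$$

*Then every $x\ne0$ admits a choice of certificates with $B(x)\le\Gamma X/2$. The inequality is strict, except possibly in two cases:*

- *$\Gamma=0$ and $x$ is a coordinate vector;*
- *$\Gamma=2J-\log s$ and $x$ is the sum of two distinct coordinate vectors.*

*Proof.* See Appendix 8.3. ∎

### 3.3 Partitions close to the truth

The effect of moving a few nodes is too small for Lemma 3 to detect. Exact recovery needs a finer estimate.

**Lemma 5.** *If $\eta^2=o(1/N)$ and $h=\operatorname{err}(\Theta)$ satisfies $1\le h=o(N)$, then*

$$
F(\Theta)-F(\Theta_\star)\le(2-\rho+o(1))\,h/N .
$$

*Proof.* See Appendix 8.4. ∎

## 4. Lower Bounds Via Merging

To merge components, we soft-threshold their weights and spread the released weight evenly between them. Small cliques restore the number of components.

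**Lemma 6.** *Let $\wp>0$, $r\ge2$ and $s_r<e$, and let $u\le k/r$ be a positive integer. There are Laplacians $\Theta$, belonging to every admissible set for large $N$, such that $F(\Theta)-F_0\to ug_r$.*

*Proof.* **Construction.** Choose $u$ disjoint groups of $r$ components. Set aside $u(r-1)$ disjoint small sets, each taking $\lfloor\sqrt N\rfloor$ nodes from every $V_c$. Let $V_c'$ be what remains of $V_c$, and let $N'=|V_c'|$.

Put $(t,m)=(t_r,m_r)$ for grouped components and $(t,m)=(0,0)$ for the others. Assign the weights

- $(\xi_{ij}-t)_+/N'$ inside $V_c'$;
- $m/((r-1)N')$ between different sets $V'_c$ of the same group;
- $1/|U|$ inside each small set $U$.

There are now $k$ parts: the groups, the ungrouped sets $V_c'$, and the small sets. By Lemma 2, both these degrees and the true degrees are $1+o(1)$, uniformly.

To match the degrees exactly, multiply all weights by $1-\epsilon_N$. Let $\epsilon_N\to0$ so slowly that the missing degree at every node $i$ is $d_i=(1+o(1))\epsilon_N$. Inside each part $U$, add $b_i+b_j$ to the weight of each pair $\{i,j\}$, where

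$$
b_i=\frac1{|U|-2}\Big(d_i-\frac{\sum_{l\in U}d_l}{2(|U|-1)}\Big)=(1+o(1))\frac{\epsilon_N}{2|U|}>0 .
$$

This adds exactly $d_i$ to the degree of $i$ and makes each part connected. These adjustments change each weight by $o(1/|U|)$. Call the resulting Laplacian $\Theta$.

**Spectrum.** Let $R$ be the block-constant matrix, diagonal included, with entries $(1-m)/N'$ inside $V_c'$, entries $m/((r-1)N')$ between sets of one group, and entries $1/|U|$ inside each small set. Then $I-R$ is a Laplacian with the same components as $\Theta$. Its nonzero eigenvalues are $m_rr/(r-1)=1/s_r$, with multiplicity $u(r-1)$, and otherwise 1.

Put $A=\Theta+R$. Lemma 2(b) gives $\|A-I\|=o(1)$. Since $1/e<1/s_r\le2$, Weyl's inequality shows that $\Theta$ lies in every admissible set.

**Objective.** Inside $V_c'$, the off-diagonal entries of $A-M_\star$ are $(\min(\xi_{ij},t)-m+o(1))/N$. The other off-diagonal entries contribute $o(1)$ to the squared Frobenius norm. Indeed, $R$ cancels the unadjusted weights there, and the small sets meet only $O(N^{3/2})$ off-diagonal entries of $M_\star$, each $O(1/N)$. The diagonal contributes $o(1)$ because the degrees match. Lemma 2(b) and (5) therefore give

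$$
D(A,M)\to urv_r/2.
$$

Let $P$ be the projector onto $\ker\Theta$. Applying (6) to $\Theta+P=A+(P-R)$ gives

$$
\log\operatorname{gdet}\Theta=\log\det A-u(r-1)\log s_r+o(1).
$$

Since $R$ and $\Pi$ have bounded rank,

$$
\operatorname{tr}(\Theta S)=\operatorname{tr}(A\Sigma)-k-\operatorname{tr}(R(I-\Pi))+o(1).
$$

The normalized indicators of the $V_c'$ approach the range of $\Pi$, and those of the small sets approach its kernel. Hence $\operatorname{tr}(R(I-\Pi))\to u(r-1)$. Altogether,

$$
F(\Theta)=F_0-D(A,M)+u(r-1)(1-\log s_r)+o(1),
$$

which is the claim by (3). ∎

## 5. Identifying the Global Maximizer

By compactness, we may pass to a subsequence along which the profiles of $\hat\Theta$ converge to $x^1,\dots,x^k$. These vectors sum to $\mathbf 1$.

### 5.1 Proof of Theorem 1

**(a)** If $\wp>0$, use the second certificate. Lemma 1 gives $2J-\log s=g_2<0$, hence $s>3/2$ and $\rho=2(\kappa+s-J)>2$. If $\wp=0$, use the certificate of type $(2,0)$, for which $\rho=9$ and $\kappa=5/2$. In both cases Lemma 4 applies with $\Gamma=0$, and its second exception cannot occur.

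Since $F(\hat\Theta)\ge F(\Theta_\star)=F_0-o(1)$, Lemma 3 gives $\sum_jB(x^j)\ge0$. So each $x^j$ is zero or a coordinate vector. As the $k$ vectors sum to $\mathbf 1$, they are exactly the $k$ coordinate vectors. Thus $\operatorname{err}(\hat\Theta)=o(N)$.

If $\eta^2=o(1/N)$, Lemma 5 and $\rho>2$ force $\operatorname{err}(\hat\Theta)=0$ for large $N$. By (7),

$$
D(\hat\Theta+\Pi,M)\le D(M_\star,M)=O(\eta^2).
$$

All eigenvalues of $(\hat\Theta+\Pi)M^{-1}$ therefore tend to 1, and (5) gives $\|\hat\Theta-\Theta_\star\|_F=O(\eta)$.

**(b)** Here $g_2>0$, so $s_2<e$ by (3). Lemmas 3 and 6 give $\sum_jB(x^j)\ge g_2$ for every choice of certificates. With zero certificates, $B$ is continuous near each coordinate vector and vanishes at it. Hence $(x^1,\dots,x^k)$ lies outside a fixed neighborhood of the permutation matrices. ∎

### 5.2 Proof of Theorem 2

In all three cases $s_r<e$. Lemma 6 gives $\liminf(F(\hat\Theta)-F_0)\ge(k/r)g_r$. We show that Lemma 3 gives the same upper bound, and examine when equality is possible.

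**(i) with $s_2>1$.** Apply Lemma 4 with the second certificate and $\Gamma=g_2>0$. Summing over $j$ gives $kg_2/2$. Equality forces each nonzero $x^j$ to be a sum of two distinct coordinate vectors.

**(ii).** Use the $r$-th certificate everywhere. Then $\delta=1$, $J=g_r/r$ and $\kappa>0$. So $\sum_jB(x^j)\le(k/r)g_r$, and equality forces all profiles to be 0–1 vectors.

Suppose that one profile has $r'\notin\{0,r\}$ ones. For that profile replace $z$ by $\lambda z$, with $\lambda>0$. Its bound becomes

$$
r'\big(\lambda\,\mathbb E[z\xi]+\tfrac12\lambda^2\operatorname{Var}z\big)-(r'-1)\log\lambda .
$$

By Lemma 1, the derivative at $\lambda=1$ is $1-r'/r\ne0$. Some $\lambda$ therefore makes the total smaller than $(k/r)g_r$, a contradiction. This case also covers (i) with $s_2=1$ and (iii) with $s_k=1$.

**(iii) with $s_k<1$.** Use the $k$-th certificate everywhere. Let $Q=\sum_jX_jq_j$, summed over the nonzero profiles. Since $q_j\ge1/k$, we have $Q\ge1$. By (10),

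$$
\sum_jB(x^j)\le g_k+(Q-1)\log s_k\le g_k .
$$

Equality forces $q_j=1/k$, so each nonzero profile is a multiple of $\mathbf 1$. The inequality $a_c\ge s_k^{x_c}$ used in (10) is strict for $0<x_c<1$, so that multiple is $\mathbf 1$ itself. ∎

**Remark 1.** Theorem 1 also decides classical consistency. Fix a large $N$, let $\mathcal C$ be compact, and let $n\to\infty$. Almost surely, every limit point of $\hat\Theta$ maximizes the population objective. The partition is locally constant among $k$-component Laplacians, because a small perturbation cannot delete an edge. So $\hat\Theta$ is consistent below the threshold. Above it, $\hat\Theta$ has the wrong components for all large $n$.

**Remark 2.** For a Laplacian, $\sum_{i,j}|\Theta_{ij}|=2\operatorname{tr}\Theta$. The competitor in Lemma 6 thus has the same $\ell_1$ penalty as $\Theta_\star$. Above the threshold, no choice of $\ell_1$ regularization parameter makes $\Theta_\star$ optimal.

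## 6. Consistent Learning Via a Null Space Penalty

The objective (1) does not charge a candidate for the variance of the data along its null space. This is the source of the term $r-1$ in (3), and it suggests a correction. Let $P_\Theta$ be the projector onto $\ker\Theta$, and define

$$
F_\gamma(\Theta)=F(\Theta)-\gamma\operatorname{tr}(P_\Theta S).
$$

**Theorem 3.** *Fix $p$ and $0<c_1\le c_2<\gamma$. Let $\mathcal C$ be the set of $k$-component Laplacians with nonzero eigenvalues in $[c_1,c_2]$. For every $\Theta_\star\in\mathcal C$, the maximizers of $F_\gamma$ over $\mathcal C$ converge almost surely to $\Theta_\star$ as $n\to\infty$, and eventually have the true components.*

*Proof.* Put $\Pi=P_{\Theta_\star}$, $A=\Theta+\gamma P_\Theta$ and $A_\star=\Theta_\star+\gamma\Pi$. Then

$$
F_\gamma(\Theta)=\log\det A-\operatorname{tr}(AS)-k\log\gamma.
$$

At $S=\Theta_\star^\dagger=A_\star^{-1}-\Pi/\gamma$, the bound $A\preceq\gamma I$ gives

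$$
F_\gamma(\Theta_\star)-F_\gamma(\Theta)=D(A,A_\star)+k-\operatorname{tr}(A\Pi)/\gamma\ \ge\ D(A,A_\star).
$$

The matrix $A$ determines $\Theta$, since $\ker\Theta$ is its $\gamma$-eigenspace. So $\Theta_\star$ is the unique population maximizer. The set $\mathcal C$ is compact and $F_\gamma$ is jointly continuous in $(\Theta,S)$, so the argument of Remark 1 finishes the proof. ∎

## 7. Discussion and Conclusion

### 7.1 Discussion

The failure in Theorem 1(b) is caused by the criterion. The data contain the answer, since $\ker S$ reveals the components almost surely once $n\ge p-k$.

The multi-component experiment of Kumar et al. (2020) uses weights uniform on $[0.1,3]$, for which (2) gives $\wp_\star\approx0.16$. Its density, $0.5$, is well above this value. Our results do not contradict the good performance reported there. They concern large $N$ and global maximizers, whereas SGL is a local method. By (7) and Remark 1, the truth is always a strict local maximizer of the population objective. Above the threshold, a better optimizer can therefore return a worse graph.

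We have not treated the critical density itself, components of unequal sizes, or $n=O(p^2)$. For $k\ge3$, the shape of the maximizer outside the cases of Theorem 2 remains open.

### 7.2 Conclusion

For large quasirandom components of equal size, the $k$-component estimator is consistent below edge density $1/(1+2e)$ and inconsistent above it. Formula (2) gives the threshold for random weights. Prescribing the degrees leaves the threshold unchanged, while penalizing variance in the null space removes the inconsistency.

## 8. Appendix

### 8.1 Proof of Lemma 2

First let $\wp>0$. Let $L_f$ be the Laplacian with the possibly signed weights $W_f$. We claim that

$$
\|L_f-\mathbb Ef(\xi)(I-\Pi)\|\to0.\tag{11}
$$

In model (U), the mean nonzero eigenvalue of $\Theta_\star$ tends to 1, so $\|\Theta_\star-(I-\Pi)\|\to0$. This also holds when $\wp=0$. For $\wp>0$, (11) follows from

$$
L_f=f(0)(I-\Pi)+\wp\,(f(1/\wp)-f(0))\,\Theta_\star.
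$$

In model (W), we use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $p\times p$ matrices $Y_i$ with $\|Y_i\|\le b$ and $\sigma^2=\|\sum\mathbb EY_i^2\|$, it states that

$$
\mathbb P\big(\|\textstyle\sum Y_i\|\ge\epsilon\big)\le2p\exp\big(-\epsilon^2/(2\sigma^2+2b\epsilon/3)\big).
$$

With one summand for each pair of nodes, both $b$ and $\sigma^2$ are $O(1/N)$. The Borel–Cantelli lemma gives (11). Since $\|L_f\|\le\sup|f|$ and the $\xi_{ij}$ are bounded, a countable dense family gives (11) for all continuous $f$ at once.

Taking $f(\xi)=\xi$ proves $\|M_\star-I\|=o(1)$. The diagonal of (11) gives the row sums in (b), and subtracting (11) from its diagonal gives the norm estimate. As $L_f\Pi=0$ and $\|(I-\Pi)\mathbf 1_T\|^2=Nx(1-x)$, we obtain, uniformly in $T$,

$$
\frac1{N^2}\sum_{\substack{i,j\in T\\ i\ne j}}f(\xi_{ij})=x^2\mathbb Ef+o(1),\qquad
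\frac1{N^2}\sum_{\substack{i\in T\\ j\in V_c\setminus T}}f(\xi_{ij})=(\mathbb Ef+o(1))\,x(1-x).\tag{12}
$$

Inside a component, the off-diagonal entries of $M_\star$ are $(1-\xi_{ij})/N$. So the second formula with $f=(\xi-1)^2$ proves (a).

For $Z=W_f$ and $s=\mathbb Ef$, the diagonal entries of $\tilde Z$ are $-s/N$. The first formula gives

$$
\|\tilde Z_T\|_F^2=x^2\operatorname{Var}f+o(1),\qquad
-\langle(M_\star)_T,\tilde Z_T\rangle=sx+x^2(\mathbb E[\xi f]-s)+o(1).
$$

This proves (8), and hence (b).

Now let $\wp=0$. Since $\|\Theta_\star-(I-\Pi)\|\to0$, the formulas (12) still hold for $f(\xi)=\xi$, with $\mathbb Ef$ replaced by 1. We have $(\xi_{ij}-1)^2=1+(1/\wp_N-2)\xi_{ij}$. The left side of the inequality in (a) is therefore $(1+o(1))x(1-x)/\wp_N$, which proves (a).

For (c), let $Z$ equal $2/N$ on the non-edges inside components. Then $Z-2\Pi$ equals $-2/N$ on the edges and the diagonal, and is zero elsewhere. Its Frobenius norm tends to 0, and (12) gives $-\langle(M_\star)_T,\tilde Z_T\rangle=2x-2x^2+o(1)$. ∎

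### 8.2 Proof of Lemma 3

Let $U_1,\dots,U_k$ be the components of $\Theta$, and put $C=\sum_j\|M_{U_j,U_j^c}\|_F^2$.

**The cost of cutting.** Let $A$ be block diagonal with blocks $(\Sigma_{U_j})^{-1}$. Then $\operatorname{tr}(A\Sigma)=p$ and $\|A-M\|_F^2\ge C$. By (5),

$$
\sum_j\log\det\Sigma_{U_j}+\log\det M=D(A,M)\ge(\tfrac12-o(1))\,C.\tag{13}
$$

With $x_{cj}=|U_j\cap V_c|/N$, Lemma 2(a) and the triangle inequality give

$$
\sqrt C\ge\Big[(\rho-o(1))\sum_{c,j}x_{cj}(1-x_{cj})\Big]_+^{1/2}-\eta.\tag{14}
$$

**The dual bound.** Fix a component $U$. Let $O$ be a matrix whose columns form an orthonormal basis of $\mathbf 1^\perp$ in $\mathbb R^U$. For every symmetric $Y$,

$$
\det(O^TYO)=\mathbf 1^T\operatorname{adj}(Y)\mathbf 1/|U|.\tag{15}
$$

Let $Z$ be the direct sum of the chosen certificates restricted to the sets $U\cap V_c$. Define $\tilde Z$ likewise. The sign constraints give $\operatorname{tr}(\Theta_UZ)\le0$. Maximizing over all positive definite values of $O^T\Theta_UO$ yields

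$$
\log\operatorname{gdet}\Theta_U-\operatorname{tr}(\Theta_US_U)\le-\log\det\big(O^T(S_U+Z)O\big)-(|U|-1),\tag{16}
$$

provided that the matrix on the right is positive definite.

**The low-rank part.** Write $S_U+Z=Y+R$, where

$$
Y=\Sigma_U+\tilde Z,\qquad R=N^{-1}\sum_c(s^{(c)}-1)\mathbf 1_{U\cap V_c}\mathbf 1_{U\cap V_c}^T .
$$

Here $\|Y-I\|=o(1)$. The positive semidefinite matrix $I+R$ has eigenvalue $a_c$ on $\mathbf 1_{U\cap V_c}$, and eigenvalue 1 on the orthogonal complement of these vectors. By (15), $\det(I+O^TRO)$ tends to $\delta$, or to 1 if the limiting profile is zero.

We may assume that this limit is positive. Since $R$ has bounded rank and norm, $I+O^TRO$ is then uniformly positive definite, and (16) applies. By (15), $\det(O^TYO)=(1+o(1))\det Y$. Reading $\delta=1$ for a zero profile, (6) gives

$$
\log\det\big(O^T(S_U+Z)O\big)=\log\det Y+\log\delta+o(1).\tag{17}
$$

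**The remaining part.** By (5),

$$
-\log\det Y=-\log\det\Sigma_U-\langle(\Sigma_U)^{-1},\tilde Z\rangle+\tfrac12\|\tilde Z\|_F^2+o(1).
$$

The Schur complement formula reads

$$
(\Sigma_U)^{-1}=M_U-M_{U,U^c}(M_{U^c})^{-1}M_{U^c,U}.
$$

The subtracted matrix is positive semidefinite with trace $O(C)$, so its inner product with $\tilde Z$ is $o(1)C$. Replacing $M_U$ by $(M_\star)_U$ costs $O(\eta)$. Thus (8) gives

$$
-\log\det Y=-\log\det\Sigma_U+\sum_c\big[s^{(c)}x_c(1-x_c)+J^{(c)}x_c^2\big]+o(1)(1+C).\tag{18}
$$

Sum (16) over the components and insert (17), (18) and (13). The terms in $C$ total at most $-(\frac12-o(1))C$. By (14), this is at most $-\frac\rho2\sum_{c,j}x_{cj}(1-x_{cj})+o(1)$. Finally,

$$
(s-\rho/2)x(1-x)+Jx^2=Jx-\kappa x(1-x),
$$

which gives (9). ∎

### 8.3 Proof of Lemma 4

Let $x_1$ be a largest coordinate. Put $y=X-x_1$ and $\theta=y/x_1$, so that $y\le\theta$ and $\pi_1=1/(1+\theta)$. Since $(s-\frac12)^2-2(s-1)=(s-\frac32)^2$, we have $\kappa\ge2\log s$.

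Using the given certificate in all coordinates, (10) becomes

$$
B(x)\le\tfrac12(2J-\log s)X+(q-\tfrac12)X\log s-\kappa\sum_cx_c(1-x_c).\tag{19}
$$

**Case 1: $q\le1/2$.** The claim follows from (19). Equality requires $\Gamma=2J-\log s$, $x\in\{0,1\}^k$ and $q=1/2$. This is the second exception.

**Case 2: $q>1/2$ and $\theta\ge1/5$.** Since $\pi_1\ge q$, we have $\theta<1$. From $q\le\pi_1^2+(1-\pi_1)^2$, and from $x_c\le\theta$ for $c\ge2$,

$$
q-\frac12\le\frac{(1-\theta)^2}{2(1+\theta)^2},\qquad\sum_cx_c(1-x_c)\ge y(1-\theta)=X\frac{\theta(1-\theta)}{1+\theta}.
$$

The last two terms of (19) therefore total at most

$$
X\frac{1-\theta}{1+\theta}\Big[\frac{1-\theta}{2(1+\theta)}\log s-\kappa\theta\Big]\le X\frac{1-\theta}{1+\theta}\Big[\frac\kappa6-\frac\kappa5\Big]<0 .
$$

**Case 3: $\theta<1/5$.** Use the zero certificate in coordinate 1 and the given certificate elsewhere. Then

$$
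\delta\ge\pi_1\big(1+(s-1)y\big)+(1-x_1)(1-\pi_1)=1+(s-2)\pi_1y .
$$

Put $b=(2-s)_+\le1$. Since $\pi_1\le1/(1+y)$, we get

$$
\delta\ge1-\frac{by}{1+y}\ge\frac1{1+by},
$$

and so $-\log\delta\le by$. Also $J-\Gamma/2\le(s-1)/2$, and $x_c\le1/5$ for $c\ge2$. Hence

$$
B(x)-\tfrac12\Gamma X\le y\big[b+\tfrac12(s-1)-\tfrac45\kappa\big]-\tfrac12\Gamma x_1-\tfrac12\rho\,x_1(1-x_1).
$$

If $y=0$, the right side is negative unless $\Gamma=0$ and $x_1=1$. This is the first exception.

If $y>0$, use $x_1\ge5y$ to bound the right side by $y\phi(s)$, where

$$
\phi(s)=(2-s)_++\tfrac12(s-1)-\tfrac45(s-\tfrac12)^2-\tfrac52(\tfrac32-s)_+ .
$$

On $(1,\frac32)$ we have $\phi'=2-\frac85(s-\frac12)>0$. Beyond $\frac32$ we have $\phi'\le\frac12-\frac85<0$. Thus $\phi(s)\le\phi(\frac32)=-\frac1{20}$. ∎

### 8.4 Proof of Lemma 5

Label the components so that $\sum_c|U_c\setminus V_c|=h$. Fix $U=U_c$ and let $y=|U\setminus V_c|/N$. We use (16) with $Z=0$.

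We have $O^TS_UO=O^T\Sigma_UO-O^T\Pi_UO$. The subtracted matrix is positive semidefinite, with trace $\sum_{c'}x_{c'}(1-\pi_{c'})\le2y=o(1)$. Hence $O^TS_UO$ is positive definite, and

$$
\log\det(O^TS_UO)\ge\log\det(O^T\Sigma_UO)-(2+o(1))y .
$$

By (15) and the Cauchy–Schwarz inequality,

$$
\frac{\det(O^T\Sigma_UO)}{\det\Sigma_U}=\frac{\mathbf 1^T(\Sigma_U)^{-1}\mathbf 1}{|U|}\ge\frac{|U|}{\mathbf 1_U^T\Sigma\mathbf 1_U}.
$$

Since $(\Sigma-I)\mathbf 1_{V_c}=0$ and $\|\mathbf 1_U-\mathbf 1_{V_c}\|^2\le2h$, the last denominator is $|U|+o(h)$. Summing (16) and using (13) now gives

$$
F(\Theta)-F_0\le(2+o(1))\,h/N-(\tfrac12-o(1))\,C .
$$

Here $\sum_{c,j}x_{cj}(1-x_{cj})=(2-o(1))h/N$, and $\eta^2=o(h/N)$. So (14) gives $C\ge(2\rho-o(1))h/N$. Finally, $F_0-F(\Theta_\star)=O(\eta^2)=o(h/N)$. ∎

## References

- J. V. de M. Cardoso, J. Ying and D. P. Palomar. Algorithms for learning graphs in financial markets. arXiv:2012.15410, 2020.
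- F. R. K. Chung, R. L. Graham and R. M. Wilson. Quasi-random graphs. *Combinatorica*, 9, 1989.
- H. E. Egilmez, E. Pavez and A. Ortega. Graph learning from data under Laplacian and structural constraints. *IEEE Journal of Selected Topics in Signal Processing*, 11, 2017.
- S. Kumar, J. Ying, J. V. de M. Cardoso and D. P. Palomar. Structured graph learning via Laplacian spectral constraints. *NeurIPS*, 2019.
- S. Kumar, J. Ying, J. V. de M. Cardoso and D. P. Palomar. A unified framework for structured graph learning via spectral constraints. *Journal of Machine Learning Research*, 21(22), 2020. Experimental settings are quoted from arXiv:1904.09792.
- S. Lauritzen, C. Uhler and P. Zwiernik. Maximum likelihood estimation in Gaussian models under total positivity. *Annals of Statistics*, 47, 2019.
- F. Nie, X. Wang, M. I. Jordan and H. Huang. The constrained Laplacian rank algorithm for graph-based clustering. *AAAI*, 2016.
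- E. Pavez. Laplacian constrained precision matrix estimation: existence and high dimensional consistency. *AISTATS*, 2022.
- U. Raj, S. Bhattacharya and P. Kanhya. Nearest graph Laplacians with prescribed connected components: a convex framework for network reconstruction. arXiv:2608.18128, 2026.
- F. Röttger, S. Engelke and P. Zwiernik. Total positivity in multivariate extremes. *Annals of Statistics*, 51, 2023.
- M. Slawski and M. Hein. Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields. *Linear Algebra and its Applications*, 473, 2015.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.
- J. Ying, J. V. de M. Cardoso and D. P. Palomar. Nonconvex sparse graph learning under Laplacian constrained graphical model. *NeurIPS*, 2020.
- J. Ying, J. V. de M. Cardoso and D. P. Palomar. Minimax estimation of Laplacian constrained precision matrices. *AISTATS*, 2021.
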